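\documentclass[final,1p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assu}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\begin{frontmatter}

\title{An $hp$ Galerkin FE method for optimal control problems governed by 2D Riesz space-fractional PDEs on polygons, and a barrier to exponential convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast finite element methods can converge for the elliptic optimal control problem governed by the 2D Riesz space-fractional operator of order $1<\alpha<2$ on a polygon. Suppose that the data are piecewise analytic on a rectangular grid, and that the control is finite-dimensional or is subject to at most finitely many moment constraints. Then an $hp$ scheme with $N$ shape functions has error $O(\exp(-bN^{1/6}))$ on every convex polygon and $O(\exp(-b\log^2N))$ on every polygon. The second rate is sharp up to the value of $b$. On an explicit octagon, the state with right-hand side $1$ has $L^2$ distance at least $\exp(-C\log^2N)$ from every piecewise polynomial function with $N$ shape functions on straight triangles. Exponential convergence is therefore impossible in general, in contrast with the Laplacian and the fractional Laplacian. For pointwise control constraints and $H^1$ data, we obtain the control error $O(N^{-(1+\alpha)/2+\epsilon})$ on every polygon. No regularity of the solution is assumed.
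\end{abstract}

\end{frontmatter}

\section{Introduction}\label{s1}

Optimal control problems (OCPs) for space-fractional partial differential equations (PDEs) arise when an anomalous diffusion process has to be steered. Their finite element (FE) matrices are expensive to form and to store. A basic question is therefore how much accuracy a given number of unknowns can deliver.

We address this question for the problem
\begin{equation}\label{eq01}
\min_{q\in\mathscr K}J(u,q):=\frac12\|u-u_d\|^2_{L^2(\Omega)}+\frac\gamma2\|q\|^2_{L^2(\Omega)},
\end{equation}
where the state solves
\begin{equation}\label{eq02}
\cL u:=-\kappa_1\frac{\partial^\alpha u}{\partial|x|^\alpha}-\kappa_2\frac{\partial^\alpha u}{\partial|y|^\alpha}=g+q\ \text{ in }\Omega,\qquad u=0\ \text{ in }\R^2\setminus\Omega .
\end{equation}
Here $\Omega$ is a bounded connected Lipschitz polygon, $\kappa_1,\kappa_2,\gamma>0$, $1<\alpha<2$, and $\mathscr K\subset L^2(\Omega)$ is nonempty, closed and convex. The Riesz derivative is given by
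\[
-\frac{\partial^\alpha u}{\partial|x|^\alpha}(x,y)=c_\alpha\,\mathrm{p.v.}\!\int_\R\frac{u(x,y)-u(x',y)}{|x-x'|^{1+\alpha}}\,dx',
\]
and likewise in $y$. The constant $c_\alpha>0$ is such that $\cL$ has the symbol $\kappa_1|\xi_1|^\alpha+\kappa_2|\xi_2|^\alpha$.

The variational theory of such equations is due to Ervin and Roop \cite{ER}. FE schemes were developed on rectangles in \cite{BTY} and on unstructured meshes of convex domains in \cite{YYN}. On the control side, D'Elia et al.\ analyzed linear elements for the integral fractional Laplacian \cite{DGO}, and Li et al.\ analyzed a spectral method in 1D \cite{LCW}. Our starting point is the work of Zhu \cite{Zhu}, who combined linear elements with the variational discretization of Hinze \cite{Hi} for (\ref{eq01})--(\ref{eq02}) on a rectangle. That paper proves an $O(h)$ error bound under the hypothesis that the state and costate lie in $H_0^{1+\alpha/2}(\Omega)$.

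For other elliptic operators much faster rates are known. With analytic data, $hp$ elements converge exponentially on every polygon for the Laplacian \cite{GB}, for the spectral fractional Laplacian \cite{BMS}, and, as shown by Faustmann et al., for the integral fractional Laplacian \cite{FMMS1,FMMS2}. These proofs rely on the analyticity of the solution inside the domain. The kernel of $\cL$ is concentrated on two lines, and interior analyticity fails for it. Ros-Oton and Valdinoci \cite{RV} proved interior $C^{1+3\alpha/2-\epsilon}$ regularity in convex domains and showed that boundary singularities can enter a nonconvex domain along a line; see also \cite{RS}. To our knowledge, neither a superalgebraic FE rate on general polygons nor an obstruction to exponential convergence was known for $\cL$.

We measure a FE space by its \emph{size} $N$, the number of triangles times the number of shape functions per triangle. Our results are the following.
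\begin{enumerate}
\item[(i)] Let the data be piecewise analytic and let $\mathscr K$ be of finite type (Definition \ref{de1}). Then the errors of the control, costate and state are $O(\exp(-bN^{1/6}))$ on every convex polygon and $O(\exp(-b\log^2N))$ on every polygon (Theorem \ref{th3}).
\item[(ii)] On an explicit octagon with constant data, every piecewise polynomial approximation of the state on straight triangles has error at least $\exp(-C\log^2N)$ (Theorem \ref{th5}). This covers anisotropic, adaptive and discontinuous methods. It applies to pointwise constraints as well as to a set $\mathscr K$ of finite type.
\item[(iii)] For the pointwise constraints of \cite{Zhu} and $g,u_d\in H^1(\Omega)$, the control error is $O(N^{-(1+\alpha)/2+\epsilon})$ on every polygon (Theorem \ref{th4}). On quasi-uniform meshes, the bound of \cite{Zhu} is $O(N^{-1/2})$.
\end{enumerate}
All three come from one mechanism. Singularities leave the vertices along horizontal and vertical lines and turn through a right angle at each slanted edge, gaining smoothness at each turn. The number of lines reached in $n$ turns grows at most linearly in a convex polygon, but it can grow exponentially otherwise. The same reflection rule appears in the work of John on the Dirichlet problem for the wave equation \cite{Jo}.

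We assume exact integration and count unknowns, not arithmetic operations. We do not claim that the exponent $1/6$ is optimal, nor that (i) holds for a distributed control with active pointwise bounds.

Section \ref{s2} contains the optimality condition, and Section \ref{s3} the regularity theory. The scheme is constructed in Section \ref{s4}, and its errors are estimated in Section \ref{s5}. The lower bound is proved in Section \ref{s6}.

\section{Optimality condition}\label{s2}

Put $s=\alpha/2\in(1/2,1)$. We write $\|\cdot\|$ and $\|\cdot\|_t$ for the norms of $L^2(\R^2)$ and $H^t(\R^2)$, and $(u,v)=\int uv$. Functions on $\Omega$ are extended by zero unless stated otherwise. For an open set $O$, let $\widetilde H^s(O)$ consist of the functions in $H^s(\R^2)$ that vanish a.e.\ outside $O$, and let $V=\widetilde H^s(\Omega)$. The bilinear form of $\cL$ is
\[
\varLambda(u,v)=\frac{\kappa_1c_\alpha}{2}\iiint\frac{(u(x,y)-u(x',y))(v(x,y)-v(x',y))}{|x-x'|^{1+\alpha}}\,dx\,dx'\,dy+\cdots,
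\]
where the dots stand for the corresponding term in $y$. It is bounded and coercive on $V$. Let $Sf\in V$ solve $\varLambda(Sf,v)=(f,v)$ for all $v\in V$.

\begin{lemma}\label{le1}
Let $\chi$ be a smooth compactly supported function of $(x,y)$, or of $y$ alone. Then the commutator $[\cL,\chi]$ is bounded from $H^s(\R^2)$ to $H^{1-s}(\R^2)$.
\end{lemma}
\begin{proof}
In Fourier variables, its kernel is bounded by $C|\hat\chi(\xi-\xi')||\xi-\xi'|(|\xi|+|\xi'|)^{\alpha-1}$, and $|\hat\chi|$ is a measure with finite moments. By the inequalities of Peetre and Young, the commutator has order $\alpha-1$. Finally, $s-(\alpha-1)=1-s$.
\end{proof}

The next proof uses the translation argument of Savar\'e \cite{Sa}, which was applied to the fractional Laplacian in \cite{BN}.

\begin{lemma}\label{le2}
The operator $S$ is bounded from $L^2(\Omega)$ to $H_0^1(\Omega)$.
\end{lemma}
\begin{proof}
Take a cutoff $\chi$ near whose support $\Omega$ agrees with a sector, a half-plane or the plane. Call this set $O$ and put $v=\chi Sf$. By Lemma \ref{le1}, $\varLambda(v,\cdot)=(f',\cdot)$ on $\widetilde H^s(O)$, with $\|f'\|\le C\|f\|$. For $e$ in some open cone, $v_e=v(\cdot-e)$ also belongs to $\widetilde H^s(O)$. Translation invariance gives, for $0\le t\le1$,
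\[
\varLambda(v_e-v,v_e-v)=2(f',v-v_e)\le C|e|^t\|f\|\|v\|_t .
\]
Taking $|e|=1/R$ in two independent directions, we obtain
\[
\int_{R\le|\xi|\le2R}|\hat v|^2\,d\xi\le CR^{-2s-t}\|f\|\|v\|_t .
\]
Thus a bound in $H^t$ yields a bound in $H^{t'}$ for every $t'<s+t/2$. The fixed point of $t\mapsto s+t/2$ is $2s>1$, so finitely many steps reach $H^1$. A partition of unity completes the proof.
\end{proof}

The functional $q\mapsto J(S(g+q),q)$ is strongly convex, and $S$ is self-adjoint. Hence, as in \cite{Zhu}, there is a unique optimal control. It is characterized by
\begin{equation}\label{opt}
u=S(g+q),\qquad p=S(u-u_d),\qquad(\gamma q+p,\tilde q-q)\ge0\quad\forall\tilde q\in\mathscr K .
\end{equation}
For the pointwise constraints $\mathscr K=\{q:v_1\le q\le v_2\}$ with real constants $v_1\le v_2$, the inequality says that $q=\max\{v_1,\min\{-p/\gamma,v_2\}\}$. In that case $q\in H^1(\Omega)$ by Lemma \ref{le2}.

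\begin{definition}\label{de1}
A function on $\Omega$ is \emph{piecewise analytic} if finitely many horizontal and vertical lines cut $\Omega$ into pieces on each of which it extends analytically to a neighborhood of the closure. The set $\mathscr K$ is \emph{of finite type} if $\mathscr K=\mathscr K_0$ or $\mathscr K=\mathscr K_0+\mathcal Z^\perp$, where $\mathscr K_0$ is a nonempty closed convex subset of a finite-dimensional space $\mathcal Z$ of piecewise analytic functions.
\end{definition}

The first case includes finitely many actuators with bounded amplitudes. The second includes unconstrained and integrally constrained distributed controls. In the first case $q\in\mathcal Z$, and in the second (\ref{opt}) gives $\gamma q+p\in\mathcal Z$. Therefore, if $g$ and $u_d$ are piecewise analytic, the pair $w=(u,p)$ solves
\begin{equation}\label{sys}
\cL w+Mw=f\ \text{ in }\Omega,\qquad w=0\ \text{ in }\R^2\setminus\Omega,
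\end{equation}
with a constant matrix $M$ and a piecewise analytic $f$.

\section{Regularity away from the reflected lines}\label{s3}

In this section a \emph{line} is horizontal or vertical. An edge of $\Omega$ is \emph{slanted} if it is neither. Let $\Gamma$ be the union of the closed slanted edges, and let $n_\Gamma$ be their number. Two perpendicular lines are \emph{neighbors} if they cross on $\Gamma$.

Let $\cR_0$ be a finite set of lines meeting $\overline\Omega$ that contains both lines through each vertex. Let $\cR_{m+1}$ consist of the lines of $\cR_m$ and their neighbors, and put $\nu_m=\#\cR_m$. Then
\begin{equation}\label{growth}
\nu_m\le(1+n_\Gamma)^m\nu_0,\qquad\text{and}\qquad\nu_m\le(m+1)\nu_1\ \text{ if $\Omega$ is convex}.
\end{equation}
Indeed, in a convex polygon a line of $\cR_m\setminus\cR_{m-1}$ has at most two neighbors, and one of them lies in $\cR_{m-1}$.

\begin{assu}\label{as1}
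The function $w$ has components in $V$, solves (\ref{sys}), and satisfies $\|w\|\le A$. From each component of $\Omega\setminus\bigcup\cR_0$, the function $f$ extends holomorphically to the complex $\varrho h_0$-neighborhood of that component, with $|f|\le A$. Here $\varrho>0$, and $h_0$ is the largest gap between consecutive parallel lines of $\cR_0$.
\end{assu}

In Sections \ref{s3} and \ref{s4}, constants depend only on $\Omega,\alpha,\kappa_1,\kappa_2,M$ and $\varrho$. In particular, they do not depend on $\cR_0$.

Let $\Sigma=\Sigma(\ell,r)$ be the open slab of half-width $r$ about a line $\ell$ that meets $\Omega$, and write $t\Sigma=\Sigma(\ell,tr)$. We call $\Sigma$ \emph{$m$-clear} if $K\Sigma$ contains no line of $\cR_m$, where $K$ is a large constant. In that case $r\le h_0\le\operatorname{diam}\Omega$. For $P\in\ell\cap\Gamma$, let $\Sigma_P$ be the perpendicular slab that meets the edge through $P$ in the same segment as $\Sigma$. Its width is comparable to $r$.

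\begin{lemma}\label{le3}
Let $K$ be large enough and let $\Sigma$ be $m$-clear. Then the slabs $4\Sigma_P$ are pairwise disjoint, and $4\Sigma\cap4\Sigma_P$ meets only the edge through $P$. If $m\ge1$, each $\Sigma_P$ is $(m-1)$-clear.
\end{lemma}
\begin{proof}
A point of an edge at distance $d$ from the set of its endpoints is at distance at least $cd$ from all other edges. Since $K\Sigma$ contains no vertex, this applies to $P$ with $d\ge Kr$ and proves the first two claims. The edge through $P$ crosses the whole of $K\Sigma$. A line of $\cR_{m-1}$ in $K\Sigma_P$ would therefore have a neighbor in $K\Sigma$, and this neighbor would belong to $\cR_m$.
\end{proof}

We now deform each slab in a way that preserves both the boundary and the two coordinate directions. Obtaining derivative bounds from analytic dependence on a deformation parameter is a classical device \cite{An}.

Fix an even $\eta\in C_c^\infty(-1,1)$ with $\eta=1$ on $[-1/2,1/2]$. Let $\Sigma$ be a $0$-clear slab about $y=y_0$; vertical slabs are treated symmetrically. Write the edge through $P$ as $x-x_P=\sigma_P(y-y_0)$, and set
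\begin{gather*}
X_1(x)=\sum_P\sigma_Pr\,\eta\Big(\frac{x-x_P}{\sigma_Pr}\Big),\qquad X_2(y)=r\,\eta\Big(\frac{y-y_0}r\Big),\\
\Phi_z(x,y)=\Phi^\Sigma_z(x,y)=\big(x+zX_1(x),\,y+zX_2(y)\big).
\end{gather*}
For real $|z|\le z_0$, with $z_0$ small, $\Phi_z$ is a diffeomorphism of the plane. By Lemma \ref{le3} it preserves each edge within $3\Sigma$, and hence it preserves $\Omega\cap3\Sigma$. Moreover,
\begin{equation}\label{match}
\Phi_z^\Sigma=\Phi^{\Sigma_P}_{\pm z}\quad\text{on }3\Sigma\cap3\Sigma_P,
\end{equation}
where the sign is that of $\sigma_P$.

Let $\chi(y)$ be a rescaled fixed cutoff, equal to $1$ on $\frac32\Sigma$ and supported in $2\Sigma$. Define
\[
Y^\Sigma(z)=(\chi w)\circ\Phi_z^\Sigma,\qquad\|v\|_{t,r}=\|(1-r^2\Delta)^{t/2}v\| .
\]
These norms are uniformly equivalent for $\Sigma$ and $\Sigma_P$. We use them on $H^t$ in the next two proofs.

\begin{lemma}\label{le4}
Under Assumption \ref{as1}, every $1$-clear slab satisfies
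\begin{equation}\label{rec}
Y^\Sigma(z)=Y_*(z)+R(z)Y^\Sigma(z)+\sum_PR_P(z)Y^{\Sigma_P}(\pm z),\qquad-z_0<z<z_0 .
\end{equation}
The function $Y_*(z)\in H^s$ and the operators $R(z),R_P(z):H^{s-1}\to H^s$ are holomorphic in the complex disc $|z|\le z_0$. There $\|Y_*(z)\|_{s,r}\le CA$, and the operator norms are at most $C$.
\end{lemma}
\begin{proof}
Let $V_\Sigma$ consist of the elements of $V$ supported in $\overline{2\Sigma}$. For $v\in V_\Sigma$,
\[
\varLambda(\chi w,v)=(\chi f,v)-(M\chi w,v)+(w,\mathcal Cv),
\]
where
\[
\mathcal Cv(x,y)=[\chi,\cL]v(x,y)=\kappa_2c_\alpha\,\mathrm{p.v.}\!\int\frac{\chi(y')-\chi(y)}{|y-y'|^{1+\alpha}}v(x,y')\,dy'.
\]
Replace $v$ by $v\circ\Phi_z^{-1}\in V_\Sigma$, multiply by $r^\alpha$, and change variables in each term.

The left side becomes $r^\alpha\varLambda_z(Y^\Sigma(z),v)$. In $\varLambda_z$, the kernel of the $x$-part is multiplied by
\[
(1+zX_2'(y))(1+zX_1'(x))(1+zX_1'(x'))\Big(1+z\frac{X_1(x)-X_1(x')}{x-x'}\Big)^{-1-\alpha},
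\]
and the $y$-part is similar. This factor is holomorphic in $z$ and equals $1+O(|z|)$ uniformly. By the Poincar\'e inequality in a slab, $r^\alpha\varLambda_z$ is uniformly bounded and coercive on $V_\Sigma$ for small $z_0$. It therefore has a bounded holomorphic inverse.

The slabs $\Sigma$ and $\Sigma_P$ contain no line of $\cR_0$. So $\Phi_z$ preserves each component of $\Omega\setminus\bigcup\cR_0$ within $2\Sigma$. It moves points by at most $Cz_0h_0<\varrho h_0$. Hence the term with $f$ is holomorphic and bounded by $CA\|v\|$. The term with $M$ is a holomorphic form in $(Y^\Sigma,v)$, bounded by $C\|Y^\Sigma\|_{s-1,r}\|v\|_{s,r}$, because $1-s<s$.

For the last term, split the plane into sets $E$ of three kinds: the slabs $\Sigma_P$, the set $\Sigma\setminus\bigcup_P\Sigma_P$, and the remainder. On $E=\Sigma_P$ we change variables by $\Psi_z=\Phi^{\Sigma_P}_{\pm z}$, and on the other two sets by $\Psi_z=\Phi_z$. In each case $\Psi_z$ has the form $(x+z\tilde X_1(x),y+z\tilde X_2(y))$ and preserves $E$ and $\chi$. By (\ref{match}), $v\circ\Phi_z^{-1}=v\circ\Psi_z^{-1}$ on all vertical lines that meet $E$. The contribution of $E$ is thus
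\[
(w\circ\Psi_z,1_E\,r^\alpha\mathcal C_zv),\qquad\mathcal C_zv=\det D\Psi_z\cdot\big(\mathcal C(v\circ\Psi_z^{-1})\big)\circ\Psi_z .
\]
On $E$, the function $w\circ\Psi_z$ equals $Y^{\Sigma_P}(\pm z)$, $Y^\Sigma(z)$ and $w$, respectively.

By Lemma \ref{le3}, applied also to $\Sigma_P$, the function $\chi$ is constant within distance $r/2$ of each point of $\supp\tilde X_2$. Therefore $\mathcal C_z=(1+z\tilde X_1'(x))(\mathcal C+\mathcal D_z)$, where $\mathcal D_z$ is an integral operator in $y$ whose kernel vanishes for $|y-y'|<r/2$. This kernel and its $r\partial_y$-derivative are holomorphic in $z$ and bounded by $C(r+|y-y'|)^{-1-\alpha}$. So $r^\alpha\mathcal D_z$ is bounded on $L^2$ and $H^1$, and hence on $H^{1-s}$.

By Lemma \ref{le1} and scaling, $r^\alpha\mathcal C$ maps $H^s$ to $H^{1-s}$. Since $1-s<1/2$, indicators of half-planes are bounded multipliers on $H^{1-s}$, and so is $1_E$. Thus $1_Er^\alpha\mathcal C_z:H^s\to H^{1-s}$ is bounded and holomorphic. Inverting $r^\alpha\varLambda_z$ gives (\ref{rec}).
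\end{proof}

\begin{theorem}\label{th1}
Let Assumption \ref{as1} hold, let $m\ge0$ and $Z\in\R^2$, and let $d_m(Z)$ be the distance from $Z$ to the horizontal lines of $\cR_m$. Then
\begin{equation}\label{ana}
\|\partial_\tau^mw\|_{L^2(B(Z,r))}\le C^{m+1}m!\,r^{-m}A
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $\tau=(0,1)$ and $r\le c\min\{d_m(Z),\dist(Z,\Gamma)\}$;
\item[(b)] $Z$ lies on a slanted edge with unit tangent $\tau$, and $r\le c\,d_m(Z)$.
\end{enumerate}
The same holds with the roles of $x$ and $y$ exchanged. The constants $c$ and $C$ do not depend on $m$.
\end{theorem}
\begin{proof}
The map $z\mapsto Y^\Sigma(z)$ is continuous in $H^s$. The chain rule and density give
\begin{equation}\label{trans}
\partial_zY^\Sigma=\Big(\frac{X_1}{1+zX_1'}\partial_x+\frac{X_2}{1+zX_2'}\partial_y\Big)Y^\Sigma .
\end{equation}
The operator on the right is holomorphic and uniformly bounded from $H^s$ to $H^{s-1}$. So if $Y^\Sigma$ is of class $C^{m-1}$ in $H^s$, it is of class $C^m$ in $H^{s-1}$. By (\ref{rec}), Lemma \ref{le3} and induction, $Y^\Sigma$ is of class $C^m$ in $H^s$ whenever $\Sigma$ is $m$-clear.

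Let $a_m$ be the supremum of $z_0^m\|\partial_z^mY^\Sigma(0)\|_{s,r}/m!$ over all $m$-clear slabs. Then $a_0\le C\|w\|_s\le CA$. For a $(j-1)$-clear slab, (\ref{trans}) and Cauchy's estimates give
\[
\frac{z_0^j}{j!}\|\partial_z^jY^\Sigma(0)\|_{s-1,r}\le\frac Cj\sum_{i<j}a_i\le C\max_{i<j}a_i .
\]
Comparing Taylor coefficients in (\ref{rec}), we find $a_m\le CA+C\sum_{j=1}^m\max_{i<j}a_i$. Hence $a_m\le C^{m+1}A$.

On an open subset of $\Sigma$ where $X=(X_1,X_2)$ is constant, we have $\partial_z^mY^\Sigma(0)=(X\cdot\nabla)^mw$. The field is constant and vertical on $\frac12\Sigma\setminus\bigcup_P\overline{\Sigma_P}$. It is constant and tangent to the edge on $\frac12\Sigma\cap\frac12\Sigma_P$. Taking a slab about the horizontal line through $Z$, with width comparable to $r$, proves (a) and (b). If this line misses $\Omega$, then $w=0$ on $B(Z,r)$.
\end{proof}

\section{Fully discrete Galerkin FE scheme}\label{s4}

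The space depends on an integer $n$ and a small grading parameter $\theta$. Put
\[
\varepsilon=\theta^{(1-s)n/8}.
\]
We use the coordinates $l_1=x$ and $l_2=y$ and, for each slanted edge $e$, the signed distance $l_e$ to the straight line containing $e$. Let $\mathcal A_1$ and $\mathcal A_2$ be the sets of coordinates of the vertical and horizontal lines of $\cR_n$, and let $\mathcal A_e=\{0\}$. For each index $i$, define nodes $t_j$, $j\in\mathbb Z$, by
\[
t_0=0,\qquad t_{j+1}=t_j+\theta\delta_i(t_j),\qquad\delta_i(t)=\max\{\varepsilon,\dist(t,\mathcal A_i)\}.
\]

The lines $\{l_i=t_j\}$, together with the lines containing the edges, cut $\Omega$ into convex polygons. Splitting these by diagonals gives a conforming, in general anisotropic, triangulation $\mathcal T_h$. Let $\mathcal V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise polynomials of degree $2n+n_\Gamma$ on $\mathcal T_h$.

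The number of lines of family $i$ that meet $\Omega$ is at most $C\theta^{-1}\int dt/\delta_i(t)$, where the integral is over a fixed bounded interval. This is at most $C\theta^{-1}\nu_n\log(1/\varepsilon)$. The size of $\mathcal V_h$ therefore satisfies
\begin{equation}\label{size}
N\le C\big(n^2\nu_n\theta^{-1}\log(1/\theta)\big)^2 .
\end{equation}

Let $S_hf\in\mathcal V_h$ solve $\varLambda(S_hf,v)=(f,v)$ for all $v\in\mathcal V_h$. With variational discretization of the control \cite{Hi}, the scheme is to find $q_h\in\mathscr K$ such that
\begin{equation}\label{dopt}
u_h=S_h(g+q_h),\quad p_h=S_h(u_h-u_d),\quad(\gamma q_h+p_h,\tilde q-q_h)\ge0\quad\forall\tilde q\in\mathscr K .
\end{equation}

\begin{theorem}\label{th2}
There are $n_0,\theta_0,b,C>0$ such that, under Assumption \ref{as1},
\[
\inf_{v\in\mathcal V_h}\|w-v\|_s\le C\theta^{bn}A\qquad\text{for all }n\ge n_0\text{ and }\theta\le\theta_0 .
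\]
The infimum is taken componentwise.
\end{theorem}
\begin{proof}
We glue local approximants by a partition of unity, as in \cite{MB}. Normalize $A=1$, so that $\|w\|_1\le C$ by Lemma \ref{le2}. Let $w_\varepsilon$ be the convolution of $w$ with one mollifier of radius $\varepsilon/2$ and $n$ mollifiers of radius $\varepsilon/(2n)$. Then $\|w-w_\varepsilon\|\le C\varepsilon$, and for every unit vector $\tau$,
\begin{equation}\label{moll}
|w_\varepsilon|+\varepsilon|\nabla w_\varepsilon|\le C\varepsilon^{-1},\qquad|\partial_\tau^nw_\varepsilon|\le C^{n+1}n!\,\varepsilon^{-1-n}.
\end{equation}
Whenever (\ref{ana}) holds with $m=n$, we consequently have
\begin{equation}\label{pt}
|\partial_\tau^nw_\varepsilon|\le C^{n+1}n!\,\varepsilon^{-1}\max\{r,\varepsilon\}^{-n}\quad\text{on }B(Z,r/2).
\end{equation}
This follows from (\ref{ana}) if $r\ge2\varepsilon$, and from (\ref{moll}) otherwise.

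Consider the products $\Psi$ of one piecewise linear hat function from each family of nodes. They form a partition of unity with bounded overlap. They have piecewise degree $2+n_\Gamma$ and satisfy $|\nabla\Psi|\le C/(\theta\varepsilon)$. Fix $Z\in\overline\Omega\cap\supp\Psi$ and write $\delta_i=\delta_i(l_i(Z))$. On $\supp\Psi$ we have
\begin{equation}\label{box}
|l_i-l_i(Z)|\le3\theta\delta_i\quad\text{for every }i .
\end{equation}

We claim that $\supp\Psi$ lies in a parallelogram $\Pi$ whose sides have directions $\tau_1,\tau_2$ and lengths $h_1,h_2\ge\theta\varepsilon$, and on which
\begin{equation}\label{good}
h_j^n|\partial_{\tau_j}^nw_\varepsilon|\le C\varepsilon^{-1}(C\theta)^nn!,\qquad j=1,2 .
\end{equation}
By symmetry assume $\delta_2\ge\delta_1$. Fix a small $c_0>0$, and then take $\theta_0$ much smaller than $c_0$. If $\dist(Z,\Gamma)\ge c_0\delta_2$, let $\Pi$ be the rectangle given by (\ref{box}) for $i=1,2$. Then (\ref{good}) follows from case (a) of Theorem \ref{th1}, used in both directions, and from (\ref{pt}).

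Otherwise some point $P$ of a slanted edge $e$ satisfies $|Z-P|<c_0\delta_2$, and so $\delta_e\le\delta_2$. Let $\Pi$ be given by (\ref{box}) for $i=1$ and $i=e$. One side is parallel to $e$ and has length at most $C\theta\delta_2$. The other is vertical and has length at most $C\theta\delta_e$. If $\delta_2=\varepsilon$, then (\ref{moll}) gives (\ref{good}). If not, then $d_n(P)\ge\delta_2/2$, and case (b) at $P$ with $r=c\delta_2/2$ gives (\ref{good}) in the direction of $e$. The other edges are at distance at least $c\delta_2$ from $P$, so $\dist(\cdot,\Gamma)\ge|l_e|$ on $\Pi$. Hence case (a) applies at each point of $\Pi$ with $\max\{r,\varepsilon\}\ge c\delta_e$. This gives (\ref{good}) in the vertical direction and proves the claim.

By (\ref{good}), the tensor Chebyshev interpolant $Q_\Psi$ of $w_\varepsilon$ on $\Pi$, of degree $n-1$ in each direction, satisfies
\[
|w_\varepsilon-Q_\Psi|\le Cn\varepsilon^{-1}(C\theta)^n\le C\varepsilon^{-1}\theta^{n/2}\quad\text{on }\Pi .
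\]
Markov's inequality gives $|\nabla Q_\Psi|\le Cn^2\theta^{-1}\varepsilon^{-2}$ on $\Pi$. Summing only over those $\Psi$ with $\supp\Psi\subset\Omega$, put
\[
v=\sum\Psi Q_\Psi\in\mathcal V_h,\qquad\zeta=\sum\Psi .
\]

Suppose that $\supp\Psi$ meets an edge. By (\ref{box}), it lies within $3\theta\varepsilon$ of the straight line containing that edge. It extends at most $C\theta\varepsilon$ past the endpoints, because their coordinates belong to $\mathcal A_1$ and $\mathcal A_2$. Hence $\zeta=1$ at all points of $\Omega$ farther than $C\theta\varepsilon$ from $\partial\Omega$.

Now write
\[
w-v=(1-\zeta)w+\zeta(w-w_\varepsilon)+\sum\Psi(w_\varepsilon-Q_\Psi).
\]
By Hardy's inequality in $H_0^1(\Omega)$, the first two terms have $L^2$ norm at most $C\varepsilon$ and $H^1$ norm at most $C\theta^{-1}$. The third has $L^2$ norm at most $C\varepsilon^{-1}\theta^{n/2}$ and $H^1$ norm at most $Cn^2\theta^{-1}\varepsilon^{-2}$. Since $\theta^{(1-s)n/2}=\varepsilon^4$, interpolation gives $\|w-v\|_s\le Cn^2\theta^{-1}\varepsilon^{1-s}$. This proves the theorem.
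\end{proof}

\section{Error estimates}\label{s5}

Put $\mathcal E_h=\|q-q_h\|+\|p-p_h\|_s+\|u-u_h\|_s$. The following reduction is standard \cite{Hi}.

\begin{lemma}\label{le5}
For every nonempty closed convex $\mathscr K$, the solutions of (\ref{opt}) and (\ref{dopt}) satisfy
\begin{align*}
\|q-q_h\|&\le C\|(S-S_h)(g+q)\|+C\|(S-S_h)(u-u_d)\|,\\
\mathcal E_h&\le C\inf_{v\in\mathcal V_h}\|u-v\|_s+C\inf_{v\in\mathcal V_h}\|p-v\|_s .
\end{align*}
\end{lemma}
\begin{proof}
Let $\tilde p=S_h(S_h(g+q)-u_d)$. Testing (\ref{opt}) with $q_h$ and (\ref{dopt}) with $q$, we get
\[
\gamma\|q-q_h\|^2\le(p-p_h,q_h-q)=(p-\tilde p,q_h-q)-\|S_h(q-q_h)\|^2 .
\]
The first bound follows because $p-\tilde p=(S-S_h)(u-u_d)+S_h(S-S_h)(g+q)$. The second then follows from C\'ea's lemma and the identities
\begin{align*}
u-u_h&=(S-S_h)(g+q)+S_h(q-q_h),\\
p-p_h&=(S-S_h)(u-u_d)+S_h(u-u_h).\qedhere
\end{align*}
\end{proof}

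\begin{theorem}\label{th3}
Let $g$ and $u_d$ be piecewise analytic, and let $\mathscr K$ be of finite type. There are $b,C>0$ such that, for every large $N$, each of the following bounds holds for some space $\mathcal V_h$ of Section \ref{s4} of size at most $N$.
\begin{enumerate}
\item[(i)] On every polygon, $\mathcal E_h\le C\exp(-b\log^2N)$.
\item[(ii)] On every convex polygon, $\mathcal E_h\le C\exp(-bN^{1/6})$.
\item[(iii)] On every polygon without slanted edges, $\mathcal E_h\le C\exp(-bN^{1/4})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cR_0$ consist of the lines through the vertices and the lines that separate the analytic pieces of $g$, $u_d$ and $\mathcal Z$. By (\ref{sys}), $w=(u,p)$ satisfies Assumption \ref{as1} for some $\varrho$ and $A$. Lemma \ref{le5} and Theorem \ref{th2} give $\mathcal E_h\le C\theta^{bn}$.

For (i), take $\theta=e^{-n}$. The error is at most $Ce^{-bn^2}$, and by (\ref{growth}) and (\ref{size}) the size is at most $C^n$. For (ii) and (iii), take $\theta=\theta_0$. The size is at most $Cn^4\nu_n^2$, where $\nu_n\le Cn$ in case (ii) and $\nu_n=\nu_0$ in case (iii). In each case, choose the largest $n$ for which the bound on the size does not exceed $N$.
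\end{proof}

\begin{theorem}\label{th4}
Let $\Omega$ be any polygon, let $\mathscr K=\{q:v_1\le q\le v_2\}$, and let $g,u_d\in H^1(\Omega)$. For every $\epsilon>0$ and every large $N$ there is a space $\mathcal V_h$ of size at most $N$ such that
\[
\|q-q_h\|\le C_\epsilon N^{-\frac{1+\alpha}2+\epsilon},\qquad\|p-p_h\|_s+\|u-u_h\|_s\le C_\epsilon N^{-\frac{2+\alpha}4+\epsilon}.
\]
The space does not depend on $g,u_d,v_1,v_2$, and its degree does not depend on $N$.
\end{theorem}
\begin{proof}
Let $\cR_0$ consist of the lines through the vertices and those lines of a uniform grid of width $h$ that meet $\overline\Omega$. Take $\theta=h^\epsilon$, and fix $n\ge n_0$ with $\epsilon bn\ge3$. By (\ref{growth}) and (\ref{size}), the size is at most $C_\epsilon h^{-2-3\epsilon}$.

Let $t\in\{0,1\}$ and $\|f\|_{H^t(\Omega)}\le1$. Extend $f$ boundedly to $H^t(\R^2)$, and let $\bar f$ be its piecewise constant $L^2$ projection on the grid. Then $|(f-\bar f,v)|\le Ch^{t+s}\|v\|_s$ for $v\in V$, so $\|S(f-\bar f)\|_s\le Ch^{t+s}$. The function $S\bar f$ satisfies Assumption \ref{as1} with $M=0$, $\varrho=1$ and $A=C/h$. By Theorem \ref{th2}, its distance to $\mathcal V_h$ is at most $Ch^2$. Hence
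\[
\|(S-S_h)f\|_s\le Ch^{t+s}\|f\|_{H^t(\Omega)},\qquad t=0,1 .
\]
The Aubin--Nitsche argument now gives $\|(S-S_h)f\|\le Ch^{1+\alpha}\|f\|_{H^1(\Omega)}$. Both $g+q$ and $u-u_d$ belong to $H^1(\Omega)$ by Lemma \ref{le2}. Lemma \ref{le5} completes the proof, after renaming $\epsilon$.
\end{proof}

\section{Illustrative example: a barrier to exponential convergence}\label{s6}

\noindent\textbf{Example 1.} Let $\Omega$ be the octagon with the consecutive vertices
\[
(0,0),\ (2,2),\ (2,3),\ (1,5),\ (1,3),\ (0,5),\ (-2,3),\ (-2,2).
\]
Its lower boundary is $y=|x|$. Its upper boundary consists of $y=5+x$ over $[-2,0]$, $y=5-2x$ over $[0,1]$, a vertical edge at $x=1$, and $y=7-2x$ over $[1,2]$. Let $g=u_d=0$. Let $\mathscr K$ be either $\{q:1\le q\le2\}$ or the set of constants in $[1,2]$; the latter is of finite type. Since $S$ preserves positivity, in both cases (\ref{opt}) is solved by $q=1$ and $u=S1$.

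\begin{theorem}\label{th5}
Let $1<\alpha<2$ and $\kappa_1,\kappa_2>0$, and let $u$ be the state of Example 1. There are $C$ and $N_0$ with the following property. If $N\ge N_0$, if $\Omega$ is partitioned into at most $N$ triangles, and if $v$ is a polynomial of degree at most $N$ on each of them, then
\[
\|u-v\|_{L^2(\Omega)}\ge\exp(-C\log^2N).
\]
In particular, Theorem \ref{th3}(i) is sharp up to the value of $b$.
\end{theorem}

The proof tests $u$ against an oscillating function supported in a single triangle. Such a function is almost orthogonal to $v$. We use the equation to move it, in $O(\log N)$ reflections, to the edge $x=1$, where $u$ is singular. Each reflection costs only a power of $N$.

\subsection{The tree of lines and the parameters}

For $j\ge0$ and each odd multiple $a$ of $2^{-j}$ in $(0,2)$, the lines
\[
\{x=a\},\quad\{y=a\},\quad\{x=-a\},\quad\{y=5-a\}
\]
form a chain of neighbors. The last one has the two further neighbors $\{x=a/2\}$ and $\{x=1+a/2\}$. Together these lines form a tree with root $\ell_0=\{x=1\}$. A line of the tree other than $\ell_0$ contains no vertex, and its neighbors are exactly the lines adjacent to it in the tree.

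Replacing $a$ by $a+2^{-j}t$ moves each line $\ell$ to a parallel line $\ell(t)$. This defines an affine function $t_\ell$ that equals $t$ on $\ell(t)$, and $|\nabla t_\ell|=2^j$. If neighbors $\ell$ and $\ell'$ cross at $P$, then $P(t)=\ell(t)\cap\ell'(t)$ stays on the straight line containing the edge through $P$. For $|t|<1$ it stays in the interior of that edge.

Let $n$ be a large integer, and set
\[
B=C_0^{40n},\qquad\rho=B^{-4},\qquad\lambda_*=B^E,\qquad\lambda\in[\lambda_*,\lambda_*^{E'}],\qquad\xi_\ell=\lambda\nabla t_\ell .
\]
Here $C_0\ge10$ is a large absolute constant, $E'$ is fixed in Lemma \ref{le9}, and the large constant $E$ is fixed last. We only use lines within $44n$ steps of the root. For these lines $1\le|\nabla t_\ell|\le B$. If $\ell\ne\ell_0$, then $\ell$ is at distance at least $1/B$ from the vertices, and the points of $\ell\cap\partial\Omega$ are at least $1/B$ apart.

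In a power $B^C$, the exponent never depends on $n$ or $E$. The letter $\epsilon$ denotes any quantity of the form $B^C\lambda^{-1}\log\lambda$. We take $E$ so large that $\epsilon\le\lambda^{-1/2}$.

A number, or a function in $L^2$, is called \emph{negligible} if its size is at most $\exp(Cn^2-cB)$. We write $\simeq$ for equality up to negligible terms. We shall add at most $B$ terms, each produced by $O(n)$ successive operations. Each operation has norm at most $\lambda^C\le e^{Cn}$ and commits a relative error of at most $\lambda^Ce^{-cB}$. So the constants in this definition can be fixed once and for all.

Finally, fix $\varphi\in C_c^\infty(-1,1)$ with $0\le\varphi\le1$, $\varphi=1$ on $[-1/2,1/2]$, and $|\varphi^{(j)}|\le C^{j+1}j^{2j}$. Then $|\hat\varphi(\xi)|\le C\exp(-c|\xi|^{1/2})$.

\subsection{Splitting of the operator}

We split the kernel in the manner of Ewald \cite{Ew}. With $c_s=s/\Gamma(1-s)$, we have $|\xi|^\alpha=c_s\int_0^\infty(1-e^{-\tau\xi^2})\tau^{-1-s}d\tau$. Define $k$ and $k_0$ on $\R$ by
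\[
\hat k(\xi)=c_s\int_{\rho^2}^\infty e^{-\tau\xi^2}\tau^{-1-s}d\tau,\qquad k_0(x)=c_\alpha|x|^{-1-\alpha}-k(x).
\]
Both are superpositions of Gaussians with positive weights. Hence $k,k_0\ge0$, and
\begin{equation}\label{gauss}
k_0(x)\le C|x|^{-1-\alpha}e^{-x^2/(8\rho^2)},\qquad0\le\hat k(\xi)\le C\rho^{-\alpha}e^{-\rho^2\xi^2}.
\end{equation}
Let $A_x$ be convolution in $x$ with $\kappa_1k$, and let $A_y$ be convolution in $y$ with $\kappa_2k$. Given a line $\ell$, we write $A_\ell$ for the one that acts along $\ell$, and $A_\ell^\perp$ for the other.

Put $\cL^0=\cL+A_x+A_y$. Its form $\varLambda^0$ is obtained from $\varLambda$ by replacing the kernel with $k_0$ and adding a positive multiple of $\rho^{-\alpha}(\cdot,\cdot)$. By the integral formulas, its symbol $\mu$ satisfies
\begin{equation}\label{sym}
\mu(\xi)\asymp(\rho^{-1}+|\xi|)^\alpha,\qquad|\nabla\mu(\xi)|\le C|\xi|^{\alpha-1}.
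\end{equation}
Let $G_O$ be the solution operator of $\varLambda^0$ on $\widetilde H^s(O)$. It is symmetric and uniformly bounded from $H^{-s}$ to $H^s$. Since $u=G_\Omega(1_\Omega+A_xu+A_yu)$, every $F\in L^2(\R^2)$ satisfies
\begin{equation}\label{dual}
(F,u)=(G_\Omega F,1_\Omega)+\big((A_x+A_y)G_\Omega F,u\big).
\end{equation}

\begin{lemma}\label{le6}
Let $W\ge4$, and let $U$ be the $W\rho$-neighborhood of $\supp F$. If $O\cap U=O'\cap U$, then
\[
\|G_OF\|_{L^2(\R^2\setminus U)}+\|G_OF-G_{O'}F\|\le Ce^{-cW}\|F\| .
\]
\end{lemma}
\begin{proof}
We use exponential weights, as in \cite{CT}. By scaling and linearity, we may take $\rho=1$ and $F$ real. Put $v=G_OF$ and $a=\exp(c\min\{W,\dist(\cdot,\supp F)\})$. For the values at two points,
\[
(v_1-v_2)(a_1^2v_1-a_2^2v_2)=(a_1v_1-a_2v_2)^2-(a_1-a_2)^2v_1v_2 .
\]
At distance $d$, we have $(a_1-a_2)^2\le4a_1a_2\sinh^2(cd/2)$. By (\ref{gauss}), it follows that
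\[
(F,v)=\varLambda^0(v,a^2v)\ge\varLambda^0(av,av)-Cc^2\|av\|^2 .
\]
For small $c$ this gives $\|av\|_s\le C\|F\|$, which proves the first bound. The same estimate holds for $v'=G_{O'}F$.

Let $\chi$ be a Lipschitz cutoff that equals $1$ within distance $W/2$ of $\supp F$ and vanishes beyond distance $W/2+1$. Then $\chi(v-v')$ is a test function for both problems, so $\varLambda^0(v-v',\chi(v-v'))=0$. Hence $\|v-v'\|_s\le C\|(1-\chi)(v-v')\|_s\le Ce^{-cW/2}\|F\|$.
\end{proof}

\subsection{Reflection of wave packets}

Let $B\le W\le B^2$. A \emph{packet of size $W$ on $\ell$} is a function $F$ that is negligible outside $\Sigma(\ell,W\rho)$ and whose Fourier transform is supported in $|\xi-\xi_\ell|\le W/\rho$. We write $\|F\|_\ell=\|F\|+\|\partial_\ell F\|$, where $\partial_\ell$ is the derivative along $\ell$. For a packet, $\|F\|_\ell\le B^C\|F\|$.

Let $\ell'$ be a neighbor of $\ell\ne\ell_0$ that crosses it at $P$. Let $H_P$ be the half-plane that agrees with $\Omega$ near $P$. Define $T_{\ell'\ell}F$ as the part of $A_{\ell'}G_{H_P}F$ whose frequency along $\ell'$ is at most $W/\rho$ in modulus.

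\begin{lemma}\label{le7}
Let $F$ be a packet of size $W$ on $\ell$. Then the Fourier transform of $T_{\ell'\ell}F$ is supported in $|\xi-\xi_{\ell'}|\le C_0W/\rho$. There is a complex number $r$, independent of $F$ and $W$, such that
\[
B^{-C}\lambda^{-1-\alpha}\le|r|\le C\lambda^{-1-\alpha},\qquad\|T_{\ell'\ell}F-F'\|_{\ell'}\le\epsilon|r|\|F\|,
\]
where $F'(Z)=r\,k(|Z-P(t)|)\,F(P(t))$ for $Z\in\ell'(t)$.
\end{lemma}
\begin{proof}
Put the origin at $P$. Let $\omega$ and $\zeta$ be the frequencies dual to the tangential and inward normal coordinates of $H_P$. Since $t_\ell=t_{\ell'}$ on $\partial H_P$, we have $\xi_\ell=(\omega_0,\zeta_0')$ and $\xi_{\ell'}=(\omega_0,\zeta_0)$ with the same $\omega_0$. These two vectors point along the axes, and the edge has slope $\pm1$ or $-2$. So $|\omega_0|$, $|\zeta_0-\zeta_0'|$, $|\xi_\ell|$ and $|\xi_{\ell'}|$ are all comparable. The operator $G_{H_P}$ preserves the support in $\omega$, which proves the first claim.

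We now use the Wiener--Hopf method \cite{Es}. For fixed $\omega$, let $\mu_+(\omega,\cdot)$ be an outer function in the lower half-plane with $|\mu_+|^2=\mu$ on the real axis. By (\ref{sym}), $\mu_+/(1+i\zeta)^s$ and its reciprocal are bounded and holomorphic. Hence multiplication by $\mu_+$ maps the Fourier transforms of $\widetilde H^s(0,\infty)$ onto the Hardy space. Let $\Pi_+$ be the orthogonal projection onto that space. The variational equation then gives
\[
\widehat{G_{H_P}F}=\mu_+^{-1}\,\Pi_+\big(\hat F/\overline{\mu_+}\big).
\]
For $(\omega,\zeta)$ near $\xi_{\ell'}$, and thus away from $\supp\hat F$, this reads
\begin{gather*}
\widehat{G_{H_P}F}(\omega,\zeta)=\frac1{2\pi}\int R(\omega,\zeta,\zeta')\hat F(\omega,\zeta')\,d\zeta',\\
R(\omega,\zeta,\zeta')=\frac1{i(\zeta-\zeta')\,\mu_+(\omega,\zeta)\,\overline{\mu_+(\omega,\zeta')}} .
\end{gather*}

Put $R_0=R(\omega_0,\zeta_0,\zeta_0')$, so that $|R_0|\asymp|\xi_\ell|^{-1-\alpha}$. On the frequencies that matter, the arguments of $R$ differ from those of $R_0$ by at most $B^7$. By (\ref{sym}), $|R|/|R_0|=1+O(B^7/\lambda)$. Up to a constant, the phase of $R$ is
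\[
\pm\frac1{2\pi}\int_0^\infty\big(h(\tau)-h(-\tau)\big)\frac{d\tau}\tau,\qquad h(\tau)=\log\frac{\mu(\omega,\zeta+\tau)}{\mu(\omega,\zeta'+\tau)} .
\]
Since $|\nabla\log\mu|\le C/|\xi|$, the phases of $R$ and $R_0$ differ by at most
\[
C\int_0^\infty\min\Big\{\frac\tau{|\omega_0|},\frac{B^7}{|\omega_0|+\tau}\Big\}\frac{d\tau}\tau\le\epsilon .
\]
Thus $|R-R_0|\le\epsilon|R_0|$. By the Cauchy--Schwarz inequality and (\ref{gauss}), replacing $R$ with $R_0$ changes $T_{\ell'\ell}F$ by at most $\epsilon|R_0|\|F\|$ in the norm $\|\cdot\|_{\ell'}$.

The function $\frac1{2\pi}\int\hat F(\omega,\zeta')\,d\zeta'$ is the Fourier transform of $F\,d\sigma$, where $d\sigma$ is arc length on $\partial H_P$. By (\ref{gauss}), removing the frequency cutoff costs at most $e^{-cB}|R_0|\|F\|$. What remains is $R_0A_{\ell'}(F\,d\sigma)$. This equals $F'$ with $r=\kappa_iR_0/\sin\vartheta$, where $\kappa_i$ is the coefficient of the direction of $\ell'$ and $\vartheta$ is the angle between $\ell'$ and the edge.
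\end{proof}

Define also $T_{\ell\ell}F$ as the part of $A_\ell G_\Omega F$ with frequencies in $|\xi-\xi_\ell|\le C_0W/\rho$.

\begin{lemma}\label{le8}
Let $F$ be a packet of size $W\le B^2/C_0$ on $\ell\ne\ell_0$. Then
\[
(F,u)\simeq\sum_{\ell'}(T_{\ell'\ell}F,u),
\]
where $\ell'$ runs over $\ell$ and its neighbors. Each $T_{\ell'\ell}F$ is a packet of size $C_0W$ on $\ell'$, and $\|T_{\ell'\ell}F\|\le\epsilon\|F\|$.
\end{lemma}
\begin{proof}
For $\ell'\ne\ell$, the norm bound follows from Lemma \ref{le7}. For $\ell'=\ell$,
\[
\|T_{\ell\ell}F\|\le C\rho^{-\alpha}\lambda^{-s}\|G_\Omega F\|_s\le C\rho^{-\alpha}\lambda^{-s}\|F\|_{-s}\le C\rho^{-\alpha}\lambda^{-\alpha}\|F\|\le\epsilon\|F\| .
\]

Divide $\ell$ into the intervals of radius $10W\rho$ about the points $P\in\ell\cap\partial\Omega$, the remaining part inside $\Omega$, and the remaining part outside. Mollify the indicators of these sets with a multiple of $\varphi(\cdot/(W\rho))$. This gives a partition of unity $\chi_P,\chi_{\rm in},\chi_{\rm out}$ in the coordinate along $\ell$. In each of these functions, the part with frequencies above $W/\rho$ is $O(e^{-cW})$ uniformly. So each product $\chi F$ has a negligible Fourier transform outside $|\xi-\xi_\ell|\le2W/\rho$. Lemma \ref{le6}, applied with $O'=\emptyset$, $O'=\R^2$ and $O'=H_P$, gives
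\begin{equation}\label{model}
G_\Omega F\simeq G_{\R^2}(\chi_{\rm in}F)+\sum_PG_{H_P}(\chi_PF).
\end{equation}

Each operator on the right commutes with translations in a unit direction $\tau$ that is uniformly transversal to $\ell$. The corresponding term therefore has a negligible Fourier transform outside the strip
\begin{equation}\label{strip}
|(\xi-\xi_\ell)\cdot\tau|\le2W/\rho .
\end{equation}
We now examine the terms of (\ref{dual}). The strips (\ref{strip}) are at distance at least $c\lambda$ from the origin. In $(G_\Omega F,1_\Omega)$ we may replace $1_\Omega$ by $\varphi(x/12)\varphi(y/12)$, so this term is negligible.

By (\ref{gauss}) and (\ref{strip}), $A_\ell G_\Omega F\simeq T_{\ell\ell}F$. By Lemma \ref{le6}, this function is negligible outside $\Sigma(\ell,2W\rho)$.

It remains to apply $A_\ell^\perp$ to (\ref{model}). For $G_{\R^2}$, and for an edge perpendicular to $\ell$, we can take $\tau$ perpendicular to $\ell$. These terms are then negligible by (\ref{gauss}). Now let $P$ lie on a slanted edge, with neighbor $\ell'$. By Lemma \ref{le6}, $G_{H_P}(\chi_PF)$ is negligible at distance greater than $14W\rho$ from $P$. So $A_{\ell'}G_{H_P}(\chi_PF)$ is negligible outside $\Sigma(\ell',14W\rho)$. Repeating the argument with $H_P$ in place of $\Omega$ shows that
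\[
A_{\ell'}G_{H_P}(\chi_PF)\simeq A_{\ell'}G_{H_P}F\simeq T_{\ell'\ell}F .\qedhere
\]
\end{proof}

\subsection{The singularity on the root}

Put $\psi(t)=\varphi(t/(2^nB\rho))$ and $s'=(1+s)/2<1$, and define
\[
\Xi(t)=\psi(t)\int k(y-1-t)\,u(1+t,y)\,dy .
\]

\begin{lemma}\label{le9}
There is a constant $E'$, depending only on $s$, such that for large $n$ some $\lambda\in[\lambda_*,\lambda_*^{E'}]$ satisfies $|\hat\Xi(\lambda)|\ge\lambda^{-1-s'}$.
\end{lemma}
\begin{proof}
By Getoor's formula \cite{Ge}, $-\partial^\alpha/\partial|x|^\alpha$ maps $((x-a)(a'-x))_+^s$ to a function equal to $\Gamma(1+\alpha)$ on $(a,a')$. We compare $u$ with multiples of products of two such functions, using the weak maximum principle. The rectangle $(-3,3)\times(-6,6)$ gives $0\le u\le C$. The rectangle $(1,3/2)\times(3,4)\subset\Omega$ gives
\[
u(1+t,y)\ge ct^s\qquad\text{for }0<t<1/4,\quad13/4<y<15/4 .
\]

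By \cite[Theorem 1.1(a)]{RS}, a bounded weak solution of $\cL u=f$ in the unit disc satisfies $\|u\|_{C^\alpha(B_{1/2})}\le C(\|u\|_{L^\infty(\R^2)}+\|f\|_{L^\infty(B_1)})$. Since $\alpha>1$, scaling gives $|\nabla u|\le C/\dist(\cdot,\partial\Omega)$. For small $t>0$ and $y<3+2t$, we therefore have
\[
|u(1+t,y)-u(1-t,y)|\le C\min\{1,\,t/\dist(y,\{1,3\})\}.
\]
For $y>3+2t$ we have $u(1-t,y)=0$. The kernel $k$ is nonnegative and bounded below on $[1,5]$, and $k+|k'|\le B^C\le\lambda_*$. Hence
\begin{equation}\label{low}
\Xi(t)-\Xi(-t)\ge ct^s-C\lambda_*t\log(1/t),\qquad0<t<1/\lambda_* .
\end{equation}

By Lemma \ref{le2}, $\|\Xi\|_{L^1(\R)}+\|\Xi\|_{H^1(\R)}\le B^C\le\lambda_*$. Suppose that the lemma fails. Since $\Xi$ is real, splitting the Fourier inversion formula at $|\lambda|=\lambda_*$ and $|\lambda|=\lambda_*^{E'}$ gives
\[
|\Xi(t)-\Xi(-t)|\le C\big(\lambda_*^3t+t^{s'}+\lambda_*^{1-E'/2}\big).
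\]
Take $t=\lambda_*^{-4/(1-s)}$ and $E'=4+8s/(1-s)$. Then the right side is $o(t^s)$, and so is the last term of (\ref{low}). This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{th5}}

We may assume that $\|v\|\le2\|u\|$. Let $n$ be the least integer with $2^n\ge100N$, and take $\lambda$ from Lemma \ref{le9}.

\medskip\noindent\emph{Step 1: a square inside one triangle.}
There are $2^n$ lines $\{x=a\}$ for which $a\in(0,2)$ is an odd multiple of $2^{-n}$. In the strip $7/3<y<8/3$, arrange at least $2^n/4$ rows of disjoint open squares of side $2^{-n}$ centered on these lines. A segment meets at most $2^{n+1}$ of the squares, and $3N\cdot2^{n+1}<4^n/4$. So some square $Q$, with center $(a,y_0)$, meets no side of any triangle. On $Q$, the function $v$ is a single polynomial.

Put $m=4n$. Let $\ell_m=\{x=a\},\ell_{m-1},\dots,\ell_0$ be the path to the root, and let $P_j(t)=\ell_j(t)\cap\ell_{j-1}(t)$. Note that $P_1(t)=(1+t,1+t)$. For $2\le j\le m$, the distance $d_j(t)=|P_j(t)-P_{j-1}(t)|$ is affine and positive on $(-1,1)$. Hence
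\begin{equation}\label{dist}
|d_j(t)/d_j(0)-1|\le|t|\quad\text{for }|t|<1,\qquad1/B\le d_j(0)\le5 .
\end{equation}
The ordinate $y_m(t)$ of $P_m(t)$ lies in $(3,5)$ for $|t|<1$.

\medskip\noindent\emph{Step 2: the test function.}
Let $\psi_0(y)$ be the multiple of $\varphi((y-y_0)/(B\rho))$ with integral $1$, and set
\[
\Theta(t)=\kappa_2c_\alpha\int\frac{\psi_0(y)\,dy}{(y_m(t)-y)^{1+\alpha}}\ \prod_{j=2}^m\frac{c_\alpha}{d_j(t)^{1+\alpha}} .
\]
By (\ref{dist}), $\Theta$ extends holomorphically to $|t|\le c/n$, and $|\Theta(t)/\Theta(0)-1|\le1/2$ there. With $t=2^n(x-a)$, define
\[
F_*(x,y)=e^{i\lambda t}\,\psi(t)\,\frac{\Theta(0)}{\Theta(t)}\,\psi_0(y).
\]
This function is supported in $\max\{|x-a|,|y-y_0|\}\le B\rho$, and
\begin{equation}\label{decay}
|\hat F_*(\xi)|\le B^C\exp\big(-c(B\rho|\xi-\xi_{\ell_m}|)^{1/2}\big).
\end{equation}
Let $F$ be the part of $A_yF_*$ with frequencies in $|\xi-\xi_{\ell_m}|\le B/\rho$. It is a packet of size $B$ on $\ell_m$, it satisfies $\|F\|\le B^C$, and $\|F-A_yF_*\|_{\ell_m}$ is negligible.

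The state equation gives $(\cL F_*,u)=\int F_*$. Both $\int F_*$ and $A_xF_*$ are negligible. Hence $(F,u)\simeq(\cL^0F_*,u)$.

We show that $(\cL^0F_*,v)$ is negligible. Let $\chi$ be a product of two rescaled copies of $\varphi$, supported in $Q$ and equal to $1$ on the concentric square of half the side. By (\ref{gauss}), $(1-\chi)\cL^0F_*$ is negligible. For $j=\lfloor B\rfloor$, the $L^2$ Markov inequality and the Leibniz rule give
\[
\|\partial_x^j(\chi v)\|\le C\big(C2^n(N^2+j^2)\big)^j\le B^{3j}.
\]
So the part of $\chi v$ with $|\xi_1|\ge\lambda/2$ has norm at most $(2B^3/\lambda)^j$, which is negligible. The part of $\cL^0F_*$ with $|\xi_1|<\lambda/2$ is negligible by (\ref{decay}). This proves the assertion. Since $\|\cL^0F_*\|\le\lambda^3$, we obtain
\begin{equation}\label{upper}
|(F,u)|\le\lambda^3\|u-v\|+\exp(Cn^2-cB).
\end{equation}

\medskip\noindent\emph{Step 3: expansion over walks.}
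Apply Lemma \ref{le8} repeatedly, starting from $F$. Stop each term when it reaches the root or has made $40n$ steps. This gives
\[
(F,u)\simeq\sum_\pi(F_\pi,u).
\]
The sum is over at most $4^{40n}\le B$ walks $\pi$, each step of which stays on a line or moves to a neighbor. All packet sizes remain at most $B^2$. The walks that do not reach the root contribute at most $B^C\epsilon^{40n}\le B^C\lambda^{-20n}$ in total.

For the other walks we cannot afford to lose a factor $B^C$ at each step, so we use an adapted norm. For $\ell\ne\ell_0$, let $P_\ell(t)$ be the crossing point of $\ell(t)$ with the corresponding translate of its parent, and put
\[
[G]_\ell=\|G(P_\ell(\cdot))\|_{L^2(\R)}+B^{-15}\|G\|_\ell,\qquad[G]_{\ell_0}=B^{-15}\|G\|_{\ell_0}.
\]
The Sobolev inequality on lines parallel to $\ell$ gives $[G]_\ell\le B\|G\|_\ell$. By Lemma \ref{le8}, every step therefore multiplies this norm of a packet by at most $\epsilon$.

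Let $T_j=T_{\ell_{j-1}\ell_j}$, and let $r_j$ be its coefficient in Lemma \ref{le7}. Define
\[
T_j^0G(Z)=r_j\,1_{\{|t|\le1/2\}}\,k(|Z-P_j(t)|)\,G(P_j(t)),\qquad Z\in\ell_{j-1}(t),
\]
and set
\[
\beta_1=|r_1|,\qquad\beta_j=c_\alpha|r_j|\,d_j(0)^{-1-\alpha}\ \ (j\ge2),\qquad\beta=\prod_{j=1}^m\beta_j .
\]
Each $\beta_j$ is at least $\lambda^{-4}$, so $\beta\ge\lambda^{-16n}$. By (\ref{dist}), $k(d_j(t))\le8c_\alpha d_j(0)^{-1-\alpha}$ for $|t|\le1/2$. By (\ref{gauss}), $\|k\|_{H^1(\R)}\le CB^{14}$. Hence, for every $G$,
\begin{equation}\label{t0}
[T_j^0G]_{\ell_{j-1}}\le9\beta_j[G]_{\ell_j}.
\end{equation}
If $G$ is a packet on $\ell_j$, then its trace $G(P_j(\cdot))$ is negligible on $|t|>1/2$. This follows from Bernstein's inequality on the lines parallel to $\ell_j$. So Lemma \ref{le7} gives, up to negligible terms,
\begin{equation}\label{t1}
[(T_j-T_j^0)G]_{\ell_{j-1}}\le\epsilon\beta_j[G]_{\ell_j},\qquad[T_jG]_{\ell_{j-1}}\le10\beta_j[G]_{\ell_j}.
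\end{equation}

The lines form a tree. A walk that reaches the root therefore makes each step $\ell_j\to\ell_{j-1}$ at least once. Unless it is the direct walk, it makes at least one further step, and then
\[
[F_\pi]_{\ell_0}\le10^m\beta\epsilon[F]_{\ell_m}
\]
up to a negligible term. For the direct walk, we use the identity
\[
T_1\cdots T_m-T_1^0\cdots T_m^0=\sum_{j=1}^mT_1^0\cdots T_{j-1}^0(T_j-T_j^0)T_{j+1}\cdots T_m .
\]
By (\ref{t0}) and (\ref{t1}), this operator maps $F$ to a function of norm at most $m10^m\beta\epsilon[F]_{\ell_m}$, again up to a negligible term.

By (\ref{gauss}), $k(d)\simeq c_\alpha d^{-1-\alpha}$ for $d\ge1/(2B)$. The choice of $\Theta$ therefore gives, with $t=x-1$,
\[
T_1^0\cdots T_m^0F\simeq F^\sharp:=r_1\cdots r_m\,\Theta(0)\,e^{i\lambda t}\psi(t)\,k(y-1-t).
\]
Since $m10^m\le B$, the packets that reach the root add up to $F^\sharp+F^\flat$, where $\|F^\flat\|\le\epsilon\beta$.

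\medskip\noindent\emph{Step 4: conclusion.}
We have $|r_1\cdots r_m\Theta(0)|\asymp\beta$. Lemma \ref{le9} thus yields
\[
|(F^\sharp,u)|\ge c\beta|\hat\Xi(\lambda)|\ge c\beta\lambda^{-1-s'} .
\]
The packets and $F^\sharp$ have negligible Fourier transforms on $|\xi|<\lambda/2$, and hence so does $F^\flat$. Since $u\in H^1(\R^2)$,
\[
|(F^\flat,u)|\le C\epsilon\beta\lambda^{-1}\le B^C\beta\lambda^{-2}\log\lambda .
\]
Because $s'<1$, we can fix $E$ so large that this is $o(\beta\lambda^{-1-s'})$. The contribution $B^C\lambda^{-20n}$ of the unfinished walks is also $o(\beta\lambda^{-1-s'})$. So are all negligible terms, because $B$ grows exponentially in $n$. Consequently $|(F,u)|\ge\lambda^{-16n-2}$ for large $n$, and (\ref{upper}) gives
\[
\|u-v\|\ge\lambda^{-16n-6}.
\]
Finally, $\log\lambda\le EE'\log B\le Cn$ and $n\le C\log N$. This proves Theorem \ref{th5}.\qed

\begin{thebibliography}{99}

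\bibitem{An} S. Angenent, Nonlinear analytic semiflows, Proc. Roy. Soc. Edinburgh Sect. A 115 (1990) 91--107.

\bibitem{BMS} L. Banjai, J.M. Melenk, Ch. Schwab, Exponential convergence of $hp$ FEM for spectral fractional diffusion in polygons, arXiv:2011.05701.

\bibitem{BN} J.P. Borthagaray, R.H. Nochetto, Besov regularity for the Dirichlet integral fractional Laplacian in Lipschitz domains, J. Funct. Anal. 284 (2023) 109829.

\bibitem{BTY} W. Bu, Y. Tang, J. Yang, Galerkin finite element method for two-dimensional Riesz space fractional diffusion equations, J. Comput. Phys. 276 (2014) 26--38.

\bibitem{CT} J.M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators, Comm. Math. Phys. 34 (1973) 251--270.

\bibitem{DGO} M. D'Elia, C. Glusa, E. Ot\'arola, A priori error estimates for the optimal control of the integral fractional Laplacian, arXiv:1810.04262.

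\bibitem{ER} V.J. Ervin, J.P. Roop, Variational solution of fractional advection dispersion equations on bounded domains in $\R^d$, Numer. Methods Partial Differential Equations 23 (2007) 256--281.

\bibitem{Es} G.I. Eskin, Boundary Value Problems for Elliptic Pseudodifferential Equations, Amer. Math. Soc., Providence, 1981.

\bibitem{Ew} P.P. Ewald, Die Berechnung optischer und elektrostatischer Gitterpotentiale, Ann. Phys. 369 (1921) 253--287.

\bibitem{FMMS1} M. Faustmann, C. Marcati, J.M. Melenk, Ch. Schwab, Weighted analytic regularity for the integral fractional Laplacian in polygons, arXiv:2112.08151.

\bibitem{FMMS2} M. Faustmann, C. Marcati, J.M. Melenk, Ch. Schwab, Exponential convergence of $hp$ FEM for the integral fractional Laplacian in polygons, arXiv:2209.11468.

\bibitem{Ge} R.K. Getoor, First passage times for symmetric stable processes in space, Trans. Amer. Math. Soc. 101 (1961) 75--90.

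\bibitem{GB} B. Guo, I. Babu\v ska, The $h$-$p$ version of the finite element method, Parts 1 and 2, Comput. Mech. 1 (1986) 21--41, 203--220.

\bibitem{Hi} M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case, Comput. Optim. Appl. 30 (2005) 45--61.

\bibitem{Jo} F. John, The Dirichlet problem for a hyperbolic equation, Amer. J. Math. 63 (1941) 141--154.

\bibitem{LCW} S. Li, W. Cao, Y. Wang, On spectral Petrov--Galerkin method for solving optimal control problem governed by a two-sided fractional diffusion equation, arXiv:2106.10436.

\bibitem{MB} J.M. Melenk, I. Babu\v ska, The partition of unity finite element method: basic theory and applications, Comput. Methods Appl. Mech. Engrg. 139 (1996) 289--314.

\bibitem{RS} X. Ros-Oton, J. Serra, Regularity theory for general stable operators, J. Differential Equations 260 (2016) 8675--8715.

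\bibitem{RV} X. Ros-Oton, E. Valdinoci, The Dirichlet problem for nonlocal operators with singular kernels: convex and nonconvex domains, Adv. Math. 288 (2016) 732--790.

\bibitem{Sa} G. Savar\'e, Regularity results for elliptic equations in Lipschitz domains, J. Funct. Anal. 152 (1998) 176--201.

\bibitem{YYN} Z. Yang, Z. Yuan, Y. Nie, J. Wang, X. Zhu, F. Liu, Finite element method for nonlinear Riesz space fractional diffusion equations on irregular domains, arXiv:1603.09182.

\bibitem{Zhu} X.G. Zhu, A Galerkin FE method for elliptic optimal control problem governed by 2D space-fractional PDEs, arXiv:2202.09616.

\end{thebibliography}

\end{document}
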